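# Image Restoration Is Local for at Most One Degradation

Claude

*Autonomous unpublished manuscript*

## Abstract

Statistical guarantees for patch-based restoration rest on between-locality: a clean patch depends on the degraded image only through the corresponding degraded patch. We determine which bounded image distributions have this property under invertible blur and Gaussian noise. Every degradation admits many of them, but a stationary distribution can be local for essentially one degradation only, even with very large patches. In particular, if denoising is local at two noise levels, then the pixels are independent. We deduce an error floor for local estimators that is uniform in the distribution and in the image size. Boundedness is essential: we construct sub-Gaussian distributions for which locality disappears and returns any prescribed number of times as the noise grows.

## 1 Introduction

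Many restoration methods predict each pixel from a small window of the observation. This keeps the learning problem low-dimensional and turns a few training images into many training patches. The observation is usually modelled as

$$y=Bx+\varepsilon,\qquad \varepsilon\sim\mathcal N(0,\sigma^2\mathrm{Id}),\tag{1}$$

where $x$ is the clean image and $B$ is a blur, possibly followed by decimation. Eboli et al. [5] proved a generalization bound for such a method by combining a formation model of this kind with the *between-locality* assumption of Ciliberto et al. [4]. The method is then applied to the same images under different blur kernels, or at different noise levels.

Between-locality is an assumption on the posterior. Under (1) the posterior is fixed by the image distribution, so one may ask which distributions satisfy the assumption, and whether one distribution can satisfy it for several degradations. We answer both questions. Our results are:

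- **A characterization.** If clean and degraded patches coincide, only trivial distributions are local. If degraded patches may be larger, the local distributions are exactly the Gaussian reweightings of measures with finite-range cumulants.
- **A rigidity theorem.** A bounded stationary local distribution determines $B^\top B/\sigma^2$, except for an explicit family in which the diagonal is free. Locality at two noise levels forces $Bx$ to have independent entries, also for upsampling.
- **Two consequences.** Local estimators have a uniform error floor at one of any two noise levels. A bounded stationary field that is not i.i.d. becomes a finite-range Markov field under added white Gaussian noise for at most one variance.
- **Revivals.** Without boundedness, denoising can be local at exactly $K$ noise levels, for every $K\ge1$.

**Related work.** Three lines of work are close to ours.

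*Approximate locality.* Levin et al. [12] studied the gain from larger denoising windows. Gottwald et al. [7] proved exponential decay of nonlocal effects for log-concave Markov priors. Hu et al. [9] and Xi [16] relate locality to conditional mutual information and to posterior covariances. Nguyen et al. [15] computed the best local estimator for a finite dataset and observed that it is generically not a posterior mean. These works do not determine the priors for which locality is exact, or the set of degradations for which it can be.

*Comparison of noise levels.* Adding white noise to a Gaussian autoregression gives an ARMA process [8], and diffusion can destroy the Gibbs property of particular spin systems [11]. Our theorem assumes no model for the prior. The result closest in form is that of Liu [13]: for a non-degenerate compactly supported prior, no single regularizer yields the posterior mean at two variances. That concerns a different property, but its proof, like ours, sends the posterior to the boundary of the support.

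*Constructions.* Our bounded examples use the Hubbard–Stratonovich device [10, 14]. The unbounded ones use the commutation of a periodic multiplier with a shift by one period, familiar from modular variables [1] and the Talbot effect [2].

## 2 Framework

Pixels are indexed by $V=(\mathbb Z/N\mathbb Z)^d$, with $d=2$ for images. Let $W_r=\{-r,\dots,r\}^d$ and $e=(1,0,\dots,0)$. The *prior* $\mu$ is the law of $x\in\mathbb R^V$. It is *stationary* if it is translation invariant, and *bounded* if it is supported in $[-1,1]^V$, as in [5].

A *blur of radius $r$* is a circular convolution $B$ with taps $(b_u)_{u\in W_r}$, not all zero. It is *trivial* if only one tap is nonzero. Almost every choice of taps gives an invertible $B$.

### 2.1 Between-locality

Clean patches $x_p$ and degraded patches $y_p$, $p\in V$, are the restrictions of $x$ and $y$ to the translates of two fixed boxes.

**Between-locality [4, 5].** Given $y_p$, the patch $x_p$ is independent of $y$, and its conditional law does not depend on $p$.

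Our negative results need only a weaker property. We call $\mu$ **$r$-local for $(B,\sigma)$** if, for every $i$, the posterior mean $\mathbb E[x_i\mid y]$ is a function of the observed pixels in $i+W_r$. Between-locality implies this when both boxes fit in one box of side $r+1$.

The most literal version of the assumption is degenerate.

**Proposition 2.1 (Equal patches).** *Let $\mu$ be bounded and stationary, and let $B$ be a blur. Suppose between-locality holds with $x_p$ and $y_p$ on the same box, of side $k\le N/2$. Then either $Bx$ is almost surely constant, or $B$ is a multiple of the identity and the pixels are i.i.d.*

From now on, degraded patches may be larger than clean ones.

### 2.2 Characterization of local priors

For a nonzero compactly supported finite positive measure $\nu$, define

$$\Phi_\nu(\theta)=\log\int e^{\langle\theta,x\rangle}\nu(dx),\qquad \mathcal N_\nu(i)=\{j:\ \partial_i\partial_j\Phi_\nu\not\equiv0\}.$$

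The relation $j\in\mathcal N_\nu(i)$ is symmetric, and $i\in\mathcal N_\nu(i)$ unless $x_i$ is $\nu$-a.e. constant. We say that $\nu$ has *range $R$* if $\mathcal N_\nu(i)\subseteq i+W_R$ for all $i$. Equivalently, every joint cumulant that involves two pixels more than $R$ apart vanishes.

Put $Q=B^\top B/\sigma^2$ and $\nu_Q=e^{-\langle x,Qx\rangle/2}\mu$. The posterior is proportional to $e^{\langle\theta,x\rangle}\nu_Q$ with $\theta=B^\top y/\sigma^2$, so

$$\mathbb E[x\mid y]=\nabla\Phi_{\nu_Q}(B^\top y/\sigma^2).\tag{2}$$

This function is analytic and $y$ has a positive density. Locality therefore holds for every $y$ once it holds almost surely.

**Proposition 2.2 (Characterization).** *Let $\mu$ be bounded and stationary, and let $B$ be a blur of radius $r$.*

*(a) If $B$ is invertible and $\mu$ is $r$-local for $(B,\sigma)$, then $\nu_Q$ has range $2r$.*

*(b) If $\nu_Q$ has range $R$, then between-locality holds for clean patches of any size, with degraded patches larger by $R+r$ pixels on each side.*

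For invertible $B$, stationarity is itself a consequence of between-locality. Indeed, the assumption makes (2) commute with translations, and $\nabla\Phi_{\nu_Q}$ determines $\mu$.

## 3 Rigidity Guarantees

Proposition 2.2 provides many local priors for each degradation (Section 4). Our main result says that these priors are tied to that degradation.

**Theorem 3.1 (One degradation).** *Let $N>12r$, and let $\mu$ be bounded, stationary and not a point mass. Suppose $\mu$ is $r$-local for $(B_1,\sigma_1)$ and for $(B_2,\sigma_2)$, where $B_1,B_2$ are invertible blurs of radius $r$. Then*

$$Q_1-Q_2=c\,\mathrm{Id}\quad\text{for some }c\in\mathbb R .$$

*If $c\neq0$, there is a measure $\eta$ on $[-1,1]$ such that*

$$\mu(dx)\propto e^{\langle x,Q_1x\rangle/2}\prod_{i\in V}\eta(dx_i).\tag{3}$$

*Conversely, a prior of the form (3) is $r$-local for every $(B,\sigma)$ such that $B$ is a blur of radius $r$ and $Q-Q_1$ is a multiple of the identity.*

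When only the noise level changes, invertibility is not needed.

**Theorem 3.2 (One noise level).** *Let $N>12r$, and let $B$ be a blur of radius $r$ followed by decimation by a factor $s\ge1$ dividing $N$. If a bounded stationary prior is $r$-local for $(B,\sigma_1)$ and $(B,\sigma_2)$ with $\sigma_1\ne\sigma_2$, then the entries of $Bx$ are i.i.d. If moreover $s=1$ and the blur is not trivial, then $Bx$ is almost surely constant.*

**Effect on the guarantees of [5].** These theorems limit the scope of the generalization bound of [5] without contradicting it. In our setting, for a non-constant image distribution, its hypothesis can hold for at most one of two invertible kernels whose matrices $Q$ differ off the diagonal. For denoising it can hold at no more than one noise level, unless the pixels are independent. Larger patches do not help as long as $r<N/12$.

**Effect on local estimators.** Let $\Delta_r(\sigma)$ be the smallest excess mean-squared error per pixel, relative to the posterior mean, of an estimator whose $i$-th pixel depends only on $y_{i+W_r}$.

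**Corollary 3.3 (Error floor).** *Fix $d,r\ge1$, $\sigma_1\ne\sigma_2$ and $\kappa>0$. There is $\delta>0$ such that*

$$\Delta_r(\sigma_1)+\Delta_r(\sigma_2)\ge\delta$$

*for every $N>8r$, every blur of radius $r$ with $\sum_u|b_u|\le1$, and every bounded stationary prior with $|\operatorname{Cov}((Bx)_0,(Bx)_e)|\ge\kappa$.*

The constant comes from compactness and is not explicit. The bound holds whatever the amount of training data. It covers the squared-loss denoiser of [5] with weights computed from $y$, whose linear system is diagonal. It does not cover estimators that couple all pixels through a global optimization.

**Corollary 3.4 (Markov fields).** *Let $u$ be a bounded real stationary field on $\mathbb Z^d$ that is not i.i.d., and let $g$ be an independent standard white Gaussian noise. There is at most one $\sigma>0$ for which $u+\sigma g$ is a Markov random field of finite range.*

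**Idea of the proof.** For a Gaussian prior, the posterior covariances satisfy $C_1-C_2=C_1(Q_2-Q_1)C_2$. Bandwidths of convolutions add, so the right side is wider than the left unless $Q_2-Q_1$ is diagonal. No such identity is available for general priors. Instead, we choose two pixels whose dependence neighborhoods interact through a single link, which reduces the problem to a functional equation in one variable. We rule out this equation by showing that, along suitable large observations, the derivative of a posterior mean behaves like a real exponential. This last step uses boundedness, and Theorem 4.1 shows that the conclusion fails without it.

## 4 Examples

**Priors matched to a degradation.** Let $\nu$ be the law of a sum of i.i.d. bounded random patches of side $R+1$, one placed at each position, scaled so that the sum lies in $[-1,1]^V$. Then $\Phi_\nu$ is a sum of functions of single patches, so $\nu$ has range $R$. By Proposition 2.2, $\mu\propto e^{\langle x,Qx\rangle/2}\nu$ satisfies between-locality for $(B,\sigma)$.

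For instance, take $d=2$, $B=\mathrm{Id}$ and $x_i=(\xi_i+\xi_{i+(1,0)}+\xi_{i+(0,1)})/3$, with uniform signs $\xi_i$ under $\nu$. Under $\mu$, the field $\xi$ is the ferromagnetic Ising model on the triangular lattice with coupling $1/(9\sigma^2)$. This prior has dependent pixels and is $1$-local at the noise level $\sigma$. By Theorem 3.2, it is not $r$-local at any other level for any $r<N/12$.

**Role of the hypotheses.** Let $\xi$ be bounded, non-constant and i.i.d. Each of the following priors is local at every noise level.

- For denoising, any prior that is independent across small fixed blocks. Stationarity is therefore needed.
- For denoising, the two-channel image $x_i=(\xi_i,\xi_{i+e})$. Pixels must therefore be scalar.
- For decimation by two in dimension one, $x_i=(\xi_i+\xi_{i+1})/2$. Theorem 3.2 can therefore only assert independence for $Bx$.

**Unbounded priors.** Here locality can return after it has been lost.

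**Theorem 4.1 (Revivals).** *Let $B=\mathrm{Id}$.*

*(a) Let $K\ge1$, $N\ge4$ and $a^2=2\pi(K+1)$. Consider the stationary sub-Gaussian prior with density proportional to*

$$e^{-\|x\|^2/2}\prod_{i\in V}\Big(\cosh(ax_i)+\tfrac12\cos(ax_{i+e})\Big).\tag{4}$$

*It is $1$-local for $\sigma^2=k/(K+1-k)$, $k=1,\dots,K$. At every other noise level, $\mathbb E[x_0\mid y]$ depends on every other pixel in the row of $0$.*

*(b) Let $N>4r$. For any stationary prior whose pixels are not independent, the set of noise levels at which it is $r$-local has no accumulation point in $(0,\infty)$.*

## 5 Conclusion

Between-locality is a joint property of the images and the acquisition device. A bounded stationary prior can be tuned to make one degradation local, but, apart from the family (3), not two degradations with different matrices $Q$. A guarantee meant to cover several degradations of the same images must therefore include a localization error. We have not obtained an explicit constant in Corollary 3.3, nor a classification for color images.

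## Organization of the Appendix

- **A. Local Priors.** Proofs for Section 2.
- **B. Rigidity.** Proofs for Section 3: tilted means at infinity (B.1), the single-link lemma (B.2), the main theorems (B.3), and the corollaries (B.4).
- **C. Unbounded Priors.** Proof of Theorem 4.1.

## A Local Priors

**Proof of Proposition 2.1.** The two patches that have $i$ as their first and as their last corner meet only at $i$. Hence $\mathbb E[x_i\mid y]=m(y_i)$, where $m$ is bounded and, by stationarity, the same for all $i$. Differentiating $\mathbb E[Bx\mid y]$ in $y$ gives

$$\sigma^{-2}\operatorname{Cov}(Bx\mid y)=B\operatorname{diag}(m'(y_i)).$$

The left side is symmetric, so $B_{ji}m'(y_i)=B_{ij}m'(y_j)$ for all $y$.

If $B_{ji}\ne0$ for some $i\ne j$, then $m'$ is constant, and hence zero. Thus $Bx$ is constant under the posterior, which has the same null sets as $\mu$.

Otherwise $B$ is a multiple of the identity. By (2), $\Phi_{\nu_Q}$ is then a sum of functions of one variable. So $\nu_Q$ is a product measure, and so is $\mu$. ∎

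**Proof of Proposition 2.2.** Write $\Phi=\Phi_{\nu_Q}$.

(a) The map $y\mapsto\theta$ is a linear bijection, so $\partial/\partial\theta_j$ is a constant-coefficient derivative in $y$. As a function of $y$, $\partial_i\Phi$ depends only on $y_{i+W_r}$. The same is therefore true of $\partial_j\partial_i\Phi$. By symmetry, this function also depends only on $y_{j+W_r}$. If $j\notin i+W_{2r}$, the two windows are disjoint, so it is constant. The constant is zero because $|\partial_i\Phi|\le1$.

(b) For a vector $v$ supported on the clean patch,

$$\log\mathbb E[e^{\langle v,x\rangle}\mid y]=\int_0^1\sum_i v_i\,\partial_i\Phi(\theta+tv)\,dt .$$

The right side involves only the $\theta_j$ within distance $R$ of the patch, and $\theta_j$ is a function of $y_{j+W_r}$. Stationarity makes the resulting conditional law the same at all positions. ∎

## B Rigidity

### B.1 Tilted means at infinity

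A *tilted mean* is a function of $h\in\mathbb R$ of the form

$$\alpha(h)=\frac{\int Xe^{hU}d\lambda}{\int e^{hU}d\lambda},$$

where $\lambda$ is a nonzero finite positive measure and $X,U$ are bounded real functions. As $h\to+\infty$, under the probability measure proportional to $e^{hU}\lambda$, the variable $U$ converges in probability to $u^*=\operatorname{ess\,sup}U$. So $f(h)=\int e^{hU}d\lambda$ satisfies

$$\frac{f(h+w)}{f(h)}\to e^{u^*w}\ \text{ locally uniformly in }w,\qquad e^{-\|U\|_\infty|w|}\le\frac{f(h+w)}{f(h)}\le e^{\|U\|_\infty|w|}.\tag{5}$$

**Lemma B.1.** *Let $\alpha_1,\alpha_2$ be non-constant tilted means. There are $h_n\to+\infty$, $\epsilon_n\to0$ and real constants $C,\tau_1,\tau_2$ such that, for $q=1,2$, we have $\alpha_q'(h_n)\ne0$ and*

$$\frac{\alpha_q'(h_n+w)}{\alpha_q'(h_n)}\to e^{\tau_qw}\ \text{ locally uniformly in }w\in\mathbb R,\qquad\left|\frac{\alpha_q'(h_n+w)}{\alpha_q'(h_n)}\right|\le e^{C|w|+\epsilon_nw^2}\ \text{ for all }w\in\mathbb R.$$

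*Proof.* Write $\alpha=f_1/f$ for either function. Then $\alpha'=A/f^2$ with $A=f_1'f-f_1f'$. By (5), it suffices to prove the statement for the two numerators $A$.

Each $A$ is entire, real on $\mathbb R$, not identically zero, and satisfies $|A(z)|\le C_0e^{L|\operatorname{Re}z|}$ for some $C_0,L$. Let $z$ run over its zeros, counted with multiplicity. We use three classical facts [3].

- (F1) The number $n(\varrho)$ of zeros in $|z|\le\varrho$ is $O(1+\varrho)$, by Jensen's formula.
- (F2) $\sum_z|\operatorname{Re}z|/(1+|z|^2)<\infty$. This is the Blaschke condition for the functions $e^{\mp Lz}A(z)$, which are bounded in the right and left half-planes respectively.
- (F3) $A(\zeta)=C_1\zeta^me^{a\zeta}\prod_{z\ne0}(1-\zeta/z)e^{\zeta/z}$, by Hadamard's theorem.

*Step 1: reduction to two sums.* For real $h$ with $A(h)\neq0$, put $\tau(h)=A'(h)/A(h)$ and $S(h)=\sum_z|h-z|^{-2}$. By (F3),

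$$\frac{A(h+w)}{A(h)}=e^{\tau(h)w}\prod_z\Big(1+\frac w{h-z}\Big)e^{-w/(h-z)} .$$

We have $|(1+\zeta)e^{-\zeta}|\le e^{|\zeta|^2/2}$ for all complex $\zeta$, and $|\log(1+\zeta)-\zeta|\le|\zeta|^2$ for $|\zeta|\le1/2$. The product therefore has modulus at most $e^{S(h)w^2/2}$, and it tends to $1$ locally uniformly when $S(h)\to0$.

It suffices to find $h_n\to\infty$ along which, for both numerators, $S$ tends to zero and $\tau$ is bounded. We then pass to a subsequence along which $\tau$ converges. Taking real parts in the logarithmic derivative of (F3), and using (F2), gives

$$\tau(h)=\text{const}+\sum_z\frac{h-\operatorname{Re}z}{|h-z|^2}.$$

*Step 2: zeros away from the positive axis.* Let $\Gamma=\{z\ne0:|\operatorname{Im}z|\le\operatorname{Re}z\}$. For $z\notin\Gamma$ and $h\ge1$, we have $|h-z|^2\ge(h^2+|z|^2)/4$. By (F1) and dominated convergence, the contribution of these zeros to $S(h)$ tends to zero. Their contribution to $\tau(h)$ is at most

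$$4\sum_z\frac{h}{h^2+|z|^2}+4\sum_z\frac{|\operatorname{Re}z|}{1+|z|^2}.$$

The second sum is finite by (F2). The first equals $\int_0^\infty n(\varrho)\,2h\varrho\,(h^2+\varrho^2)^{-2}d\varrho$, which is bounded for $h\ge1$ by (F1).

*Step 3: zeros in $\Gamma$.* Pool the zeros in $\Gamma$ of both numerators. By (F2), they satisfy $\sum1/|z|<\infty$. Put $T(h)=\sum1/|h-z|$. These zeros contribute at most $T(h)$ to $|\tau(h)|$ and at most $T(h)^2$ to $S(h)$. It remains to show that $\liminf_{h\to\infty}T(h)=0$.

Let $h\in[2^k,2^{k+1}]$. The zeros with $|z|\le2^{k-1}$ or $|z|\ge2^{k+2}$ contribute at most $\sum2/\max(h,|z|)$ to $T(h)$, which tends to zero by dominated convergence.

Let $m_k$ be the number of remaining zeros. Since $\sum_km_k2^{-k}<\infty$, we have $(k+1)m_k2^{-k}\to0$ along a subsequence. For any complex $z$,

$$\int_{2^k}^{2^{k+1}}\min(1,|h-z|^{-1})\,dh\le2(k+1).$$

So for some $h\in[2^k,2^{k+1}]$, the sum of $\min(1,|h-z|^{-1})$ over the remaining zeros is at most $2(k+1)m_k2^{-k}$. Once this bound is below $1$, no term is truncated. Thus $T(h)\to0$ along these points. ∎

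We record two consequences. Let $E_\tau(w)=\int_0^we^{\tau v}dv$, a strictly increasing function of $w$. Integration gives

$$\frac{\alpha_q(h_n+w)-\alpha_q(h_n)}{\alpha_q'(h_n)}\to E_{\tau_q}(w)\quad\text{locally uniformly},\tag{6}$$

and the left side has modulus at most $|w|e^{C|w|+\epsilon_nw^2}$.

Moreover, *a non-constant tilted mean is not periodic*. Its derivative has arbitrarily long zero-free intervals, whereas a periodic function has a critical point in every period.

### B.2 The single-link lemma

In this subsection, $V$ is any finite set and $\nu$ is a nonzero compactly supported finite positive measure on $\mathbb R^V$.

**Lemma B.2.** *Let $I=\mathcal N_\nu(i)$. For every $\theta$ and every continuous function $F$ of $x_{V\setminus I}$,*

$$\int\big(x_i-\partial_i\Phi_\nu(\theta)\big)\,e^{\langle\theta,x\rangle}F(x_{V\setminus I})\,d\nu=0 .$$

*Proof.* The function $\partial_i\Phi_\nu$ depends only on $\theta_I$. Varying the other coordinates of $\theta$ proves the identity when $F$ is an exponential of a linear form. By the Stone–Weierstrass theorem, these exponentials span a dense subspace of the continuous functions on any compact set. ∎

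**Lemma B.3 (Single link).** *Let $M$ be a symmetric matrix and $\nu'=e^{\langle x,Mx\rangle/2}\nu$. Suppose $x_i$ and $x_j$ are not $\nu$-a.e. constant. Put $I=\mathcal N_\nu(i)$ and $J=\mathcal N_{\nu'}(j)$. Neither of the following can occur:*

*(a) $I\cap J=\emptyset$, and exactly one entry $M_{kl}$ with $(k,l)\in I\times J$ is nonzero;*

*(b) $M=c\,\mathrm{Id}$ with $c\ne0$, and $I\cap J=\{k\}$ with $k\notin\{i,j\}$.*

*Proof.* In case (a), put $c=M_{kl}$ and $\chi=cx_kx_l$. In case (b), put $l=k$ and $\chi=cx_k^2/2$. In both cases, every other monomial of the quadratic form avoids $I$ or avoids $J$. Hence

$$\tfrac12\langle x,Mx\rangle=\phi(x_{V\setminus I})+\psi(x_{V\setminus J})+\chi .$$

Let $e_k,e_l$ be coordinate vectors. Since $k\in I$ and $l\in J$, we can choose $\theta^0$ with $\theta^0_k=\theta^0_l=0$ such that

$$\alpha(h)=\partial_i\Phi_\nu(\theta^0+he_k)\quad\text{and}\quad\beta(g)=\partial_j\Phi_{\nu'}(\theta^0+ge_l)$$

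are both non-constant. Indeed, the two requirements concern the coordinates in $I\setminus\{k\}$ and in $J\setminus\{l\}$, which are disjoint sets. Both functions are tilted means.

Let $\lambda=e^{\langle\theta^0,x\rangle+\phi}\nu$, so that $e^\chi\lambda=e^{\langle\theta^0,x\rangle-\psi}\nu'$. Apply Lemma B.2 to $\nu$ and to $\nu'$. For all real $h,g$ and all continuous $F,G$, it gives

$$\int(x_i-\alpha(h))\,e^{hx_k}F(x_{V\setminus I})\,d\lambda=0,\tag{7}$$

$$\int(x_j-\beta(g))\,e^{gx_l+\chi}G(x_{V\setminus J})\,d\lambda=0.\tag{8}$$

Note that $i\in I\setminus J$ and $j\in J\setminus I$. Let $u^*$ be the essential supremum of $x_k$ under $\lambda$.

**Case (a).** Here we also have $k\notin J$ and $l\notin I$. Let $\rho$ be the image of $e^\chi\lambda$ under $x\mapsto(w,v)=(x_l,x_j)$. It has compact support, and (8) with $G=1$ gives

$$\beta(g)=\frac{\int ve^{gw}d\rho}{\int e^{gw}d\rho}.\tag{9}$$

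Multiplying (8) by the denominator of (9) shows that

$$\iint(x_j-v)\,e^{cx_kx_l}\,H(x_l+w,x_k,x_i)\,d\lambda\,d\rho=0$$

whenever $H(t,x_k,x_i)=e^{gt}G(x_k,x_i)$. By Stone–Weierstrass, this holds for every continuous $H$. Choose $H=x_i^p\,e^{gt-ctx_k+hx_k}$ with $p\in\{0,1\}$. We obtain

$$\int e^{gw}\left[\int x_i^p\,(x_j-v)\,e^{gx_l+(h-cw)x_k}\,d\lambda\right]d\rho=0.\tag{10}$$

By (7), the bracket for $p=1$ equals $\alpha(h-cw)$ times the bracket for $p=0$.

Fix $g$. Let $P_h$ be the probability measure proportional to $e^{gx_l+hx_k}\lambda$, and put

$$\Psi_h(w,v)=\int(x_j-v)\,e^{-cwx_k}\,dP_h .$$

The two identities (10) then imply

$$\int e^{gw}\Psi_h\,d\rho=0,\qquad\int\big(\alpha(h-cw)-\alpha(h)\big)\,e^{gw}\Psi_h\,d\rho=0.\tag{11}$$

Take $h_n$ and $\tau$ from Lemma B.1 applied to $\alpha$. They do not depend on $g$. Under $P_{h_n}$, the variable $x_k$ converges in probability to $u^*$. Along a subsequence, the mean of $x_j$ converges to some $\bar v$. Hence $\Psi_{h_n}\to e^{-cwu^*}(\bar v-v)$ boundedly on the support of $\rho$.

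Put $g'=g-cu^*$. The first identity in (11), together with (9), gives $\bar v=\beta(g')$. Divide the second identity by $\alpha'(h_n)$ and use (6) to get

$$\int E_\tau(-cw)\,e^{g'w}\,\big(\beta(g')-v\big)\,d\rho=0 .$$

This holds for every real $g'$. If $\tau=0$, it says that $\beta'(g')=0$. If $\tau\ne0$, it says that $\beta(g'-c\tau)=\beta(g')$. So $\beta$ is constant or periodic, a contradiction.

**Case (b).** Exchanging $(\nu,i)$ and $(\nu',j)$ if necessary, assume $c>0$. Let $\gamma$ be the centered Gaussian density of variance $c$. For $p,q\in\{0,1\}$, define

$$f_{pq}(h)=\int x_i^px_j^q\,e^{hx_k}\,d\lambda,\qquad \hat f_{pq}(h)=\int f_{pq}(h+w)\gamma(w)\,dw=\int x_i^px_j^q\,e^{hx_k+\chi}\,d\lambda .$$

By (7), $f_{1q}=\alpha f_{0q}$. By (8), $\hat f_{p1}=\beta\hat f_{p0}$.

Put $f=f_{00}$ and $\tilde\beta=f_{01}/f$. This tilted mean is not constant, since otherwise $\beta$ would be. We have $f_{10}=\alpha f$, $f_{01}=\tilde\beta f$ and $f_{11}=\alpha\tilde\beta f$. The identity $\hat f_{11}\hat f_{00}=\hat f_{10}\hat f_{01}$ can therefore be written as

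$$\iint\big(\alpha(h+w)-\alpha(h+w')\big)\big(\tilde\beta(h+w)-\tilde\beta(h+w')\big)f(h+w)f(h+w')\,\gamma(w)\gamma(w')\,dw\,dw'=0 .$$

Take $h=h_n$ from Lemma B.1 applied to $(\alpha,\tilde\beta)$, and divide by $\alpha'(h_n)\tilde\beta'(h_n)f(h_n)^2$. Once $\epsilon_n\le1/(8c)$, the bounds in (5) and (6) provide an integrable majorant. Passing to the limit gives

$$\iint\big(E_{\tau_1}(w)-E_{\tau_1}(w')\big)\big(E_{\tau_2}(w)-E_{\tau_2}(w')\big)\,e^{u^*(w+w')}\gamma(w)\gamma(w')\,dw\,dw'=0 .$$

Both functions $E_{\tau_q}$ are strictly increasing, so the integrand is positive for $w\ne w'$. This is a contradiction. ∎

### B.3 Proof of the main theorems

We order $\mathbb Z^d$ lexicographically by $\preceq$. This total order is preserved by translations and reversed by $u\mapsto-u$.

**Proposition B.4.** *Let $V=(\mathbb Z/N\mathbb Z)^d$ with $N>6R$. Let $\nu$ be stationary, compactly supported and not concentrated at one point. Let $M\neq0$ be a symmetric convolution with taps in $W_R$. If $\nu$ and $\nu'=e^{\langle x,Mx\rangle/2}\nu$ both have range $R$, then $M$ is a multiple of the identity, and $\nu,\nu'$ are product measures.*

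*Proof.* By stationarity, no pixel is constant, and $\mathcal N_\nu(i)=i+D$, $\mathcal N_{\nu'}(i)=i+D'$ for symmetric sets $D,D'\subseteq W_R$ containing $0$. Let $a$, $a'$ and $m$ be the largest elements of $D$, of $D'$, and of the symmetric set of nonzero taps of $M$.

Take $i=-a$ and $j=m+a'$, so that $I=-a+D$ and $J=m+a'+D'$. As subsets of $\mathbb Z^d$, $I$ has largest element $0$ and $J$ has smallest element $m$. Thus for $u\in I$ and $v\in J$,

$$v-u\succeq m,\quad\text{with equality only for }(u,v)=(0,m).$$

Also $\|v-u\|_\infty\le5R$. Since $N>6R$, the vector $v-u$ is congruent modulo $N$ to an element of $W_R$ only if it equals that element. Periodicity therefore creates no further intersections or links.

If $m\ne0$, we are in case (a) of Lemma B.3 with $(k,l)=(0,m)$, which is impossible. So $m=0$, that is, $M=c\,\mathrm{Id}$ with $c\ne0$.

Now $I\cap J=\{0\}$. Since case (b) is impossible, $a=0$ or $a'=0$. Hence $D=\{0\}$ or $D'=\{0\}$, so one of the two measures is a product. They differ by a product weight, so both are. ∎

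**Proof of Theorem 3.1.** By Proposition 2.2(a), $\nu_{Q_1}$ and $\nu_{Q_2}$ have range $2r$. If $Q_1\ne Q_2$, apply Proposition B.4 with $R=2r$ and $M=Q_1-Q_2$. It gives $M=c\,\mathrm{Id}$ and shows that $\nu_{Q_1}$ is a stationary product measure, which is (3).

Conversely, if (3) holds and $Q-Q_1$ is a multiple of the identity, then $\nu_Q$ is a product. By (2), $\mathbb E[x_i\mid y]$ then depends only on $(B^\top y)_i$. ∎

**Proof of Theorem 3.2.** The field $u=Bx$ is compactly supported and stationary on the torus of side $N/s$, and $y=u+\varepsilon$. Its posterior mean $B\,\mathbb E[x\mid y]$ is local on that torus, with radius $R=\lfloor2r/s\rfloor$.

Let $\zeta$ be the law of $u$. By (2) for denoising, the two measures $e^{-\|u\|^2/(2\sigma_q^2)}\zeta$, $q=1,2$, have range $R$. Since $N/s>6R$, Proposition B.4 shows that $\zeta$ is a product. This also holds if $\zeta$ is a point mass.

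Now let $s=1$ and suppose $u$ is not constant. Its covariance matrix is then nonsingular, so $B$ is invertible. By Theorem 3.1, $B^\top B$ is a multiple of the identity. Let $v_+$ and $v_-$ be the largest and smallest positions of nonzero taps. The tap of $B^\top B$ at $v_+-v_-$ equals $b_{v_+}b_{v_-}\ne0$. Hence $v_+=v_-$, and the blur is trivial. ∎

### B.4 Proof of the corollaries

**Lemma B.5.** *Let $\Lambda\supseteq W_{2R}$ be a finite subset of $\mathbb Z^d$, and let $u\in\mathbb R^\Lambda$ have a compactly supported law $\zeta$. Suppose that the marginals on the windows $i+W_R$, $i\in W_R$, are translates of each other. Suppose also that, for $y=u+\varepsilon$ at two different noise levels, $\mathbb E[u_i\mid y]$ depends only on $y_{i+W_R}$ for all $i\in W_R$. Then $u_0$ is independent of $u_{\Lambda\setminus\{0\}}$.*

*Proof.* We may assume that $u_0$ is not constant. Put $\nu_q=e^{-\|u\|^2/(2\sigma_q^2)}\zeta$ for $q=1,2$.

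For $i\in W_R$, we have $\mathbb E[u_i\mid y]=\mathbb E[u_i\mid y_{i+W_R}]$, and this function of the window does not depend on $i$. Hence $\mathcal N_{\nu_q}(i)=i+D_q$ for $i\in W_R$, where $0\in D_q\subseteq W_R$. The set $D_q$ is symmetric, because $v\in\mathcal N_{\nu_q}(0)$ implies $0\in\mathcal N_{\nu_q}(v)$.

For $i=-\max D_1$ and $j=\max D_2$, the sets $\mathcal N_{\nu_1}(i)$ and $\mathcal N_{\nu_2}(j)$ meet exactly at $0$. Lemma B.3(b) forces $D_q=\{0\}$ for some $q$. Then $\Phi_{\nu_q}$ is a function of $\theta_0$ plus a function of the other coordinates. So $\nu_q$ factorizes accordingly, and so does $\zeta$. ∎

**Proof of Corollary 3.3.** Put $u=Bx\in[-1,1]^V$, $R=2r$ and $\Lambda=W_{2R}$. This box embeds in $V$ because $N>8r$.

Applying $B$ to an estimator of radius $r$ gives an estimator of $u$ of radius $R$. Its excess error is no larger, since $\|B\|\le1$. By stationarity and Jensen's inequality, for $i\in W_R$ and $q=1,2$,

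$$\mathbb E\big(\mathbb E[u_i\mid y_\Lambda]-\mathbb E[u_i\mid y_{i+W_R}]\big)^2\le\Delta_r(\sigma_q)\quad\text{at noise level }\sigma_q.\tag{12}$$

The left side is a weakly continuous function of the law $\zeta$ of $u_\Lambda$. Indeed, it is the difference of two terms of the form

$$\int\frac{\big(\int u_i\,\varphi(y_S-u_S)\,d\zeta\big)^2}{\int\varphi(y_S-u_S)\,d\zeta}\,dy_S ,$$

where $S\subseteq\Lambda$ and $\varphi$ is the noise density. The integrand is dominated by the integrable function $\sup_{u\in[-1,1]^S}\varphi(y_S-u)$.

Suppose no $\delta$ exists. Take a sequence of examples with $\Delta_r(\sigma_1)+\Delta_r(\sigma_2)\to0$, and a weak limit point of the laws of $u_\Lambda$ on $[-1,1]^\Lambda$. By (12), the limit satisfies the hypotheses of Lemma B.5. It also satisfies $|\operatorname{Cov}(u_0,u_e)|\ge\kappa$, a contradiction. ∎

**Proof of Corollary 3.4.** Suppose $y=u+\sigma g$ is Markov with range $R$ for two values of $\sigma$. That is, the conditional law of $y_0$ given all other coordinates depends only on $y_{W_R\setminus\{0\}}$.

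Write $p_S$ for the density of $y_S$. For every finite $\Lambda\supseteq W_R$,

$$p_\Lambda/p_{\Lambda\setminus\{0\}}=p_{W_R}/p_{W_R\setminus\{0\}} .$$

Tweedie's formula [6] states that $\mathbb E[u_0\mid y_\Lambda]=y_0+\sigma^2\partial_0\log p_\Lambda$. So this posterior mean depends only on $y_{W_R}$.

By stationarity, Lemma B.5 applies to every finite $\Lambda\supseteq W_{2R}$. Each coordinate of $u$ is therefore independent of all the others, and $u$ is i.i.d. ∎

## C Unbounded Priors

Let $t=\sigma^2$ and let $p_t$ be the density of $y$. By Tweedie's formula, for $j\ne i$, the posterior mean of $x_i$ depends on $y_j$ exactly when $\partial_i\partial_j\log p_t\not\equiv0$.

**Proof of Theorem 4.1(a).** The function (4) is positive and bounded by a multiple of $e^{-\|x\|^2/4}$. Rows are independent, so we may take $d=1$.

Put $z_i=ay_i/(1+t)$ and $\omega=a^2t/(1+t)$. Completing the square gives

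$$p_t(y)\propto e^{-\|y\|^2/(2+2t)}\;\mathbb E\prod_i\Big(\cosh(z_i+\sqrt\omega\,g_i)+\tfrac12\cos(z_{i+1}+\sqrt\omega\,g_{i+1})\Big),$$

where the $g_i$ are independent standard Gaussians.

Expand the product, recording for each factor which of its two terms is chosen. Site $i$ then carries a $\cosh$, a $\cos$, both, or neither. Averaging over $g_i$ shows that the expectation equals $\operatorname{tr}\,T(z_0)\cdots T(z_{N-1})$, where

$$T(z)=\begin{pmatrix}e^{\omega/2}\cosh z&1\\[2pt]\tfrac12F(z)&\tfrac12e^{-\omega/2}\cos z\end{pmatrix},\qquad F(z)=\cos\omega\,\cosh z\cos z-\sin\omega\,\sinh z\sin z .$$

Here we used $\cosh v\cos v=\operatorname{Re}\cosh((1+\mathrm i)v)$, whose Gaussian average is $\operatorname{Re}\,[e^{\mathrm i\omega}\cosh((1+\mathrm i)z)]=F(z)$.

*Suppose $\omega\in2\pi\mathbb Z$.* This happens exactly for $t=k/(K+1-k)$, $k=1,\dots,K$. Then $F(z)=\cosh z\cos z$, the matrix $T(z)$ has rank one, and the trace equals

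$$\prod_i\Big(e^{\omega/2}\cosh z_i+\tfrac12e^{-\omega/2}\cos z_{i+1}\Big).$$

So the prior is $1$-local.

*Suppose $\omega\notin2\pi\mathbb Z$.* Then

$$\det T(0)=\tfrac12(1-\cos\omega)>0,\qquad\det T(\pi)=-\tfrac12(1-\cos\omega)\cosh\pi<0 .$$

Hence $T(z^*)=\mathbf v\mathbf w^\top$ for some $z^*$ and some nonzero vectors $\mathbf v,\mathbf w$.

Let $1\le j\le N-2$. Set $z_{N-1}=z^*$, and set all remaining variables except $z_0$ and $z_j$ to zero. The trace becomes

$$\big\langle\,T(z_0)^\top\mathbf w,\ \ T(0)^{j-1}\,T(z_j)\,T(0)^{N-2-j}\,\mathbf v\,\big\rangle .$$

The four entries of $T$ are linearly independent functions, since they involve different complex exponents. Also $T(0)$ is invertible. Each of the two vectors above therefore spans $\mathbb R^2$ as its argument varies. Their inner product is a kernel of rank two, so it is not a function of $z_0$ times a function of $z_j$. Thus $\partial_0\partial_j\log p_t\not\equiv0$. The case $j=N-1$ follows from $j=1$ by stationarity. ∎

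**Proof of Theorem 4.1(b).** The function $p_t(y)$ is positive and real-analytic on $(0,\infty)\times\mathbb R^V$. If the $r$-local noise levels accumulate, analyticity shows that every level is $r$-local.

Let $H=\nabla^2\log p_t$. The heat equation $\partial_tp_t=\tfrac12\Delta p_t$ gives

$$\partial_tH=\tfrac12\Delta H+(\nabla\log p_t\cdot\nabla)H+H^2.\tag{13}$$

Let $D\subseteq W_r$ be the symmetric set of offsets $v$ such that $H_{0,v}$ is not identically zero in $(t,y)$. Suppose $D$ contains a nonzero element, and let $a=\max D$.

Since $N>4r$, we have $H_{-a,a}\equiv0$ and $(H^2)_{-a,a}=H_{-a,0}H_{0,a}$. The $(-a,a)$ entry of (13) then says that a product of two nonzero real-analytic functions vanishes identically, which is impossible.

So $H$ is diagonal, and the coordinates of $y$ are independent. Dividing the characteristic function of $y$ by that of the noise shows that the pixels of $x$ are independent. ∎
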